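\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\htn}{\widehat{\theta}_n}
\newcommand{\vt}{\vartheta}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\quad}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\noindent SHARP DETECTION BOUNDARIES OF GOODNESS-OF-FIT TESTS FOR THE BIVARIATE POISSON DISTRIBUTION

\vskip 5mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent ABSTRACT

The test of Novoa-Mu\~noz (2019) for the bivariate Poisson distribution is known to be consistent against fixed alternatives. We prove that it is uniformly consistent against all alternatives with bounded mean whose total variation distance from the model is at least $n^{-1/2}a^{\log n/\log\log n}$, for any $a>3+2\sqrt2$. The constant is sharp: for $a<3+2\sqrt2$ there are such alternatives against which the power tends to the level. We also find the boundaries of the three earlier generating function tests. None of the four reaches the optimal rate $n^{-1/2}$. That rate is attained when the equations of Novoa-Mu\~noz are integrated over the torus instead of the unit square. Multivariate versions are given.

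\section{Introduction}

Paired counts with positive correlation are often described by the bivariate Poisson distribution (BPD). We use the version studied by Holgate (1964). Put $\V=\{(1,0),(0,1),(1,1)\}$ and
\[\X=(X_1,X_2)=\sum_{v\in\V}vY_v,\]
where the $Y_v$ are independent Poisson variables whose means $\nu_v$ are $\theta_1-\theta_3$, $\theta_2-\theta_3$ and $\theta_3$, in this order. Let $\Theta$ be the set of $\theta$ for which the three means are positive. The hypothesis $H_0$ states that independent observations $\X_1,\ldots,\X_n$ have this law for some $\theta\in\Theta$.

The goodness-of-fit tests of Crockett (1979), Loukas and Kemp (1986) and Rayner and Best (1995) compare a few moments, and the Stein indices of Wang and Wei{\ss} (2026) are aimed at selected alternatives. Consistent tests, built on the probability generating function (pgf), are due to Novoa-Mu\~noz and Jim\'enez-Gamero (2014, 2016) and Novoa-Mu\~noz (2019), cited below as NJ (2014), NJ (2016) and N (2019). They extend univariate ideas of Rueda, P\'erez-Abreu and O'Reilly (1991), Baringhaus and Henze (1992) and Nakamura and P\'erez-Abreu (1993).

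N (2019) shows that the bootstrap test based on a statistic $T_{n,w}$ is consistent against a fixed alternative (Theorem 1 and Corollary 1 there), and that it responds to perturbations of order $n^{-1/2}$ in a fixed direction (Theorem 4 there). These results treat one alternative, or one direction, at a time. They do not say how far from the model a law must be for rejection to be guaranteed. To our knowledge this is not known for any of the four consistent tests. The obstacle is that a law cannot in general be recovered stably from the real values of its pgf. For example, the binomial law with parameters $k$ and $1/2$, conditioned to be even or to be odd, gives two mutually singular laws whose pgfs differ by at most $2^{1-k}$ on $[0,1]$.

This paper answers the question. Write
\[\rho=3+2\sqrt2,\qquad \ell_n=\log n/\log\log n .\]
The table shows the total variation distance from the model above which all alternatives with bounded mean are detected, and below which some are missed.
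\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Statistic & Boundary & \\ \hline
$T_{n,w}$ of N (2019); $R_{n,w}$, $S_{n,w}$ of NJ (2014) & $n^{-1/2}\{\rho+o(1)\}^{\ell_n}$ & Theorem \ref{main}\\
$W_n$ of NJ (2016) & $n^{-1/2}(\log\log n)^{1/2}$ & Theorem \ref{thW}\\
$Q_n$, introduced here & $n^{-1/2}$, which is optimal & Theorem \ref{thQ}\\ \hline
\end{tabular}
\end{center}
Thus the consistency of $T_{n,w}$ is uniform down to distance $n^{-1/2+o(1)}$, and a change in its domain of integration makes the rate $n^{-1/2}$ uniform over all directions.

For a simple null hypothesis with light tails, the optimal rate $n^{-1/2}$ in total variation follows from Valiant and Valiant (2017); see also Balakrishnan and Wasserman (2019). Those results concern other statistics. Chebyshev polynomials are a standard tool both for extrapolating analytic functions (Demanet and Townsend, 2019) and for constructing least favourable discrete laws (Wu and Yang, 2019). Extrapolation results of that kind assume that the function is bounded on a larger complex domain, which may fail for the pgf of an alternative. Our main tool, Proposition \ref{cheb}, replaces this assumption by the sign of the coefficients. Proofs are in the Appendix.

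We use the following notation. For $x\in\mathbb N_0^m$, $|x|=\sum_jx_j$ and $u^x=\prod_ju_j^{x_j}$; $\partial_j=\partial/\partial u_j$. The closure of $\Theta$ is $\overline\Theta$, and $\Theta_M=\{\vt\in\overline\Theta:\vt_1+\vt_2\le M\}$. The BPD with parameter $\vt\in\overline\Theta$ has law $P_\vt$, probability mass function (pmf) $p_\vt$ and pgf $g_\vt(u)=\exp\{\sum_v\nu_v(u^v-1)\}$. The empirical pmf is $p_n$. For a sequence or a power series, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $\ell^1$ and $\ell^2$ norms of its coefficients. For a law $P$ with pmf $p$,
\[d(p,q)=\tfrac12\|p-q\|_1,\qquad \Delta(P)=\Delta(p)=\inf_{\vt\in\overline\Theta}d(p,p_\vt).\]
The letter $C$ denotes constants that may change from line to line. Limits are taken as $n\to\infty$.

\section{Review of the consistent tests for the BPD}

\subsection{The statistics}

Let $p$ be a pmf with finite second moments and pgf $g$, and let $\vt\in\overline\Theta$. NJ (2014) use the residuals
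\[B_j=\partial_jg-(\partial_j\log g_\vt)\,g,\qquad j=1,2.\]
N (2019) uses
\[D_1=\partial_1g(u_1,1)-\vt_1g(u_1,1),\quad D_2=\partial_2g(1,u_2)-\vt_2g(1,u_2),\quad D_3=\partial_1\partial_2g-fg,\]
where $f$ is the polynomial $\partial_1\partial_2g_\vt/g_\vt$. All of them vanish when $p=p_\vt$. With integrals over $[0,1]^2$, define discrepancies $\delta(p,\vt)\geq0$ by
\begin{align*}
\delta_R^2&=\int(g-g_\vt)^2w\,du, & \delta_S^2&=\int(B_1^2+B_2^2)\,w\,du,\\
\delta_T^2&=\int(D_1^2+D_2^2+D_3^2)\,w\,du, & \delta_W^2&=\|B_1\|_2^2+\|B_2\|_2^2 .
\end{align*}
The statistics $R_{n,w}$, $S_{n,w}$, $T_{n,w}$ and $nW_n$ are the corresponding values of $n\delta^2(p_n,\htn)$, where $\htn$ estimates $\theta$.

We assume throughout that the weight $w\ge0$ is integrable, and is bounded away from zero on $[s,1]^2$ for each $s\in(0,1)$. This includes the weights $u_1^{a_1}u_2^{a_2}$, $a_1,a_2>-1$, with which the tests are implemented in those papers.

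\subsection{The estimators}

Unless one of them is specified, $\htn$ is either of the following. The \emph{moment estimator} consists of the sample means $\bar X_1,\bar X_2$ and the point of $[0,\min(\bar X_1,\bar X_2)]$ nearest to the sample covariance. The \emph{maximum likelihood} (ML) \emph{estimator} is any maximizer of the likelihood over $\overline\Theta$. Both satisfy
\begin{equation}\label{match}
\widehat\theta_{1n}+\widehat\theta_{2n}=\bar X_1+\bar X_2 .
\end{equation}
For the ML estimator this is classical (Holgate, 1964). Along the curve $\nu_v\mapsto t^{|v|}\nu_v$ the likelihood is proportional to $t^{\sum_i|\X_i|}\exp(-n\sum_v\nu_vt^{|v|})$, and (\ref{match}) says that its derivative vanishes at $t=1$.

\section{A quantitative characterization of the BPD}

The coefficients of a polynomial of degree $K$ that is bounded by one on $[0,1]$ can be as large as $\rho^{K+o(K)}$, and no larger. The next result shows that the same bound holds when an arbitrary series with nonnegative coefficients is added to the polynomial.

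\begin{proposition}\label{cheb}
Let $m\ge1$ and $\eta>0$. There are $s\in(0,1)$ and $C$ with the following property. If $K\ge2$ is an integer and $h(u)=\sum_{x\in\mathbb N_0^m}h_xu^x$ has real, absolutely summable coefficients with $h_x\ge0$ for $|x|>K$, then
\[\sum_{|x|\le K}|h_x|\le C(\rho+\eta)^K\int_{[s,1]^m}|h(u)|\,du .\]
\end{proposition}

The difference $g-g_\vt$ is nearly of this form, because $p\ge0$ and $p_\vt$ has a very light tail.

The exponential factor comes from using only real values of $u$. To remove it, we integrate $|D_1|^2+|D_2|^2+|D_3|^2$ with respect to the uniform probability on the torus $|u_1|=|u_2|=1$. By Parseval's identity this gives
\[\delta_Q^2=\|D_1\|_2^2+\|D_2\|_2^2+\|D_3\|_2^2,\qquad Q_n=n\delta_Q^2(p_n,\htn).\]
So $Q_n$ is obtained from $T_{n,w}$ in the way that NJ (2016) obtained $W_n$ from $S_{n,w}$.

\begin{theorem}\label{stab}
Let $M,\eta>0$, and put $\tau_K=2M^{j+1}/j!$ with $j=\lfloor K/2\rfloor$. There is $C$, depending only on $M$, $\eta$ and $w$, such that the following hold for every $\vt\in\Theta_M$, every pmf $p$ with finite second moments and $\sum_x|x|p(x)=\vt_1+\vt_2$, and every integer $K\ge2M+2$:
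\begin{itemize}
\item[(a)] $d(p,p_\vt)\le C(\rho+\eta)^K\{\delta(p,\vt)+\tau_K\}$, for $\delta=\delta_R,\delta_S,\delta_T$;
\item[(b)] $d(p,p_\vt)\le C\{(\log K)^{1/2}\,\delta_W(p,\vt)+\tau_K\}$;
\item[(c)] $d(p,p_\vt)\le C\,\delta_Q(p,\vt)$.
\end{itemize}
\end{theorem}

Proposition 1 of N (2019) states that $D_1=D_2=D_3=0$ forces $p=p_\vt$. Taking the least $K$ with $\tau_K\le\delta_T$ in part (a) strengthens this to
\[d(p,p_\vt)\le\delta_T^{\,1-\{2\log\rho+o(1)\}/\log\log(1/\delta_T)}\qquad\text{as }\delta_T\to0 .\]

\section{The bootstrap approximation of the null distribution}

Let $\Xi_n=n\delta^2(p_n,\htn)$ be any of the five statistics. Fix $\alpha\in(0,1)$ and let $c_n(\vt)$ be the smallest $(1-\alpha)$-quantile of $\Xi_n$ under $P_\vt$. The parametric bootstrap test rejects $H_0$ when $\Xi_n>c_n(\htn)$.

To show that the test has power, we need a bound on the critical values that remains valid at the boundary of $\Theta$.

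\begin{proposition}\label{crit}
Put $\gamma_n=1$ for the moment estimator and $\gamma_n=\log n$ for the ML estimator. For each $M$ there is $C$ such that $\sup_{\vt\in\Theta_M}c_n(\vt)\le C\gamma_n^2$ for all large $n$.
\end{proposition}

To show that it misses certain alternatives, we need the null limit to persist under perturbations that need not be contiguous.

\begin{theorem}\label{limit}
Let $\theta_n\to\theta\in\Theta$, and let the sample of size $n$ have pmf $q_n=p_{\theta_n}+a_n$. Suppose that
\begin{itemize}
\item[(i)] $|a_n|\le p_{\theta_n}$ and $\|a_n\|_1\to0$;
\item[(ii)] $\sum_xa_n(x)F(x)=0$ for seven functions $F$, namely $1$, $x_1$, $x_2$, $x_1x_2$ and the three components of the score at $\theta_n$;
\item[(iii)] $\delta(q_n,\theta_n)=o(n^{-1/2})$.
\end{itemize}
Then $\Xi_n$ converges in law to $\sum_j\lambda_j\chi^2_{1j}$. Here the $\chi^2_{1j}$ are independent $\chi^2_1$ variables, and the $\lambda_j\ge0$ are not all zero and depend only on $\theta$, the statistic and the estimator. The rejection probability of the bootstrap test tends to $\alpha$.
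\end{theorem}

The case $a_n=0$ shows that the test based on $Q_n$ has asymptotic level $\alpha$ at every $\theta\in\Theta$. For the other four statistics that case is due to NJ (2014, 2016) and N (2019).

\section{Behaviour against alternatives}

Let $\varepsilon_n>0$. We say that a test \emph{detects} $(\varepsilon_n)$ if, for every $M>0$,
\[\inf\{P(\text{reject } H_0):\ E|\X|\le M,\ \Delta(P)\ge\varepsilon_n\}\longrightarrow1,\]
with $\inf\emptyset=1$. We say that it \emph{misses} $(\varepsilon_n)$ if, for every $\theta\in\Theta$, there are laws $P_n\to P_\theta$ with the same means as $P_\theta$ such that
\[\Delta(P_n)\ge\varepsilon_n\ \text{ for large }n,\qquad \limsup P_n(\text{reject } H_0)\le\alpha .\]
The following is our main result.

\begin{theorem}\label{main}
Let $\varepsilon_n=n^{-1/2}a^{\ell_n}$ with $a>0$. With either estimator, the bootstrap test based on $T_{n,w}$ detects $(\varepsilon_n)$ if $a>3+2\sqrt2$ and misses $(\varepsilon_n)$ if $a<3+2\sqrt2$. The same holds for $R_{n,w}$ and $S_{n,w}$.
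\end{theorem}

The constant does not depend on $\theta$, $M$, $\alpha$ or $w$. In particular, no choice of the exponents $a_1,a_2$ changes it. The statistic $W_n$ does better, but still falls short of $n^{-1/2}$.

\begin{theorem}\label{thW}
With the moment estimator, the bootstrap test based on $W_n$ detects $(\varepsilon_n)$ if $n\varepsilon_n^2/\log\log n\to\infty$. With either estimator, it misses $(\varepsilon_n)$ if $n\varepsilon_n^2/\log\log n\to0$.
\end{theorem}

\begin{theorem}\label{thQ}
Consider the bootstrap test based on $Q_n$ and the moment estimator. For all $M>0$ and $\beta\in(0,1)$ there is $C$ such that, for every $n$ and every law $P$,
\[E|\X|\le M\ \text{ and }\ \Delta(P)\ge Cn^{-1/2}\quad\Longrightarrow\quad P(\text{reject } H_0)\ge1-\beta .\]
Conversely, every test with asymptotic level at most $\alpha$ at each point of $\Theta$ misses $(\varepsilon_n)$ if $n\varepsilon_n^2\to0$.
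\end{theorem}

For instance, at distance $n^{-1/2}(\log\log n)^{1/4}$ the smallest power of $Q_n$ tends to one, whereas each of the four earlier tests has alternatives against which its power tends to $\alpha$.

\begin{remark}\rm
The detection statements include alternatives that approach the boundary of $\Theta$, such as the case $\theta_3=0$. We do not claim that the bootstrap has level $\alpha$ on that boundary. If $c_n(\htn)$ is replaced by the constant of Proposition \ref{crit}, the test in Theorem \ref{thQ} has level $\alpha$ on the whole of $\Theta_M$ for large $n$, and its power bound holds with the same proof.
\end{remark}

\section{Some computational issues}

The statistic $Q_n$ needs no weight and no integration. Let $p_{1n},p_{2n}$ be the marginal relative frequencies, and write $f=f_0+f_1u_1+f_2u_2+f_3u_1u_2$ at $\vt=\htn$. Then $Q_n/n$ is the sum of the squares of
\[(i+1)p_{kn}(i+1)-\widehat\theta_{kn}p_{kn}(i),\qquad i\ge0,\ k=1,2,\]
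and of
\begin{multline*}
(i+1)(j+1)p_n(i+1,j+1)-f_0p_n(i,j)-f_1p_n(i-1,j)\\
-f_2p_n(i,j-1)-f_3p_n(i-1,j-1),\qquad i,j\ge0 .
\end{multline*}
At most $9n$ of these numbers are nonzero.

Our comparison of the tests concerns rates in the worst case, and we report no simulations. The boundary in Theorem \ref{main} should not be used as a numerical approximation, since $\rho^{\ell_n}<n^{1/2}$ requires $\log n>\rho^2\approx34$.

\section{Extension to the $m$-variate case}

Let $\V\subset\{0,1\}^m\setminus\{0\}$ contain the unit vectors, and let $\X=\sum_{v\in\V}vY_v$ with parameter $\nu=(\nu_v)$. The model of NJ (2014, 2016) and N (2019) has one further vector, $(1,\ldots,1)$. The model of Teicher (1954) has all $2^m-1$ vectors. Define $R_{m,n,w}$, $S_{m,n,w}$ and $W_{m,n}$ as in Section 2, using $B_1,\ldots,B_m$ and the same condition on $w$.

For $v\in\V$, the joint cumulant of the $X_j$ with $v_j=1$ is $\sum_{v'\ge v}\nu_{v'}$. Let $\widetilde\nu$ solve this triangular system with the cumulants of $p_n$. Then $\sum_v|v|\widetilde\nu_v=\sum_j\bar X_j$. As estimator $\widehat\nu$ we take the positive part of $\widetilde\nu$, rescaled so as to keep this identity.

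The approach of N (2019) needs $2^m-1$ equations, and is not recommended there for $m\ge3$. A single equation, suitably weighted, is enough for the optimal rate:
\[U_{m,n}=n\sum_{x\neq0}|x|^{m-1}\Big\{|x|p_n(x)-\sum_{v\in\V}|v|\,\widehat\nu_v\,p_n(x-v)\Big\}^2 .\]
Let $r=\max_{v\in\V}|v|$. Let $r'$ be the largest $|v|$ among those $v\in\V$ for which every nonzero binary $v'\le v$ lies in $\V$.

\begin{theorem}\label{multi}
Fix $m\ge1$. The bootstrap tests below have asymptotic level $\alpha$ when all $\nu_v>0$.
\begin{itemize}
\item[(a)] $R_{m,n,w}$ and $S_{m,n,w}$ detect $(n^{-1/2}a^{\ell_n})$ if $a>(1+\sqrt2)^r$, and miss it if $0<a<(1+\sqrt2)^{r'}$. The same holds for the trivariate statistic $T_{3,n,w}$ of N (2019).
\item[(b)] For $m\ge3$, $W_{m,n}$ detects $(\varepsilon_n)$ if $n\varepsilon_n^2/\ell_n^{m-2}\to\infty$, and misses it if this ratio tends to zero.
\item[(c)] Theorem \ref{thQ} holds with $U_{m,n}$ in place of $Q_n$.
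\end{itemize}
\end{theorem}

Part (a) gives the sharp constant whenever $r=r'$. This covers Teicher's model, and it covers $m=1$, where the constant for the tests of Rueda et al.\ (1991) and Baringhaus and Henze (1992) is $1+\sqrt2$. For a single common component and $m\ge3$ we have $r'=1$ and $r=m$. In that case we obtain the order $\ell_n$ of the exponent, but the exact constant remains open.

\section*{Appendix}
\subsection*{Proofs}

We begin with four facts about the BPD. Differentiating $g_\vt$ gives
\begin{equation}\label{rec}
|x|p_\vt(x)=\sum_v|v|\nu_vp_\vt(x-v),\qquad \frac{\partial p_\vt(x)}{\partial\nu_v}=p_\vt(x-v)-p_\vt(x).
\end{equation}

Let $\vt\in\Theta_M$. Then $Y=\sum_vY_v$ is Poisson with mean at most $M$, and $|\X|\le2Y$. Hence
\begin{equation}\label{tail}
\sum_{|x|>K}|x|p_\vt(x)\le2M\,P(Y\ge\lfloor K/2\rfloor)\le\tau_K .
\end{equation}
In particular, $\bar p(x)=\sup_{\vt\in\Theta_M}p_\vt(x)$ decreases faster than any exponential in $|x|$.

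Next, $\nu_v$ is the coefficient of $u^v$ in $\log g_\vt$. It is therefore a polynomial in the ratios $p_\vt(x)/p_\vt(0)$, $x\in\{0,1\}^2$, and $p_\vt(0)\ge e^{-M}$. So for $\vt\in\Theta_M$ and $\vt'\in\overline\Theta$,
\begin{equation}\label{lip}
C^{-1}d(p_{\vt'},p_\vt)\le\|\vt'-\vt\|\le C\max_{x\in\{0,1\}^2}|p_{\vt'}(x)-p_\vt(x)|,
\end{equation}
provided that the maximum is at most $e^{-M}/2$. The first inequality follows by coupling the $Y_v$.

Finally, $x$ is a sum of $\max_jx_j$ elements of $\V$. So for each $\theta\in\Theta$ there is $c>0$ with
\begin{equation}\label{low}
p_\theta(x)\ge c^{k+1}/k!\qquad\text{whenever }\max_jx_j\le k .
\end{equation}

\pf{Proposition \ref{cheb}}
By truncation we may assume that $h$ is a polynomial. The facts used about Chebyshev polynomials can be found in Rivlin (1990).

\emph{One variable.} For $0<s<1/2$, let $\omega_i$ be the Chebyshev polynomial of degree $i$ on $[2s,1]$, with $\omega_i(1)=1$. Its zeros are positive, so its coefficients alternate in sign and
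\[\|\omega_i\|_1=|\omega_i(-1)|\le\rho_s^{\,i},\qquad \rho_s=b+\sqrt{b^2-1},\quad b=\frac{3+2s}{1-2s}.\]
Fix $s$ so that $\rho_s<\rho+\eta$.

Let $L_i$ be interpolation at the $i$ zeros of $\omega_i$, with $L_0=0$, and put $N_i=\mathrm{Id}-L_i$. By discrete orthogonality, $L_i\phi=\sum_{l<i}c_l\omega_l$, where each $c_l$ is a combination of the values of $\phi$ at the nodes with weights of total absolute value at most $2$.

We have $N_it^j=0$ for $j<i$. For $j\ge i$, Newton's remainder formula shows that $N_it^j$ is a positive multiple of $\omega_i(t)$ times the complete homogeneous symmetric polynomial of degree $j-i$ in $t$ and the nodes. Thus $N_it^j/\omega_i(t)$ is a polynomial with nonnegative coefficients.

\emph{Several variables.} We combine these operators as in Smolyak (1963). For $i\in\mathbb N_0^m$ write $N_i=\bigotimes_jN_{i_j}$ and $\omega_i(u)=\prod_j\omega_{i_j}(u_j)$. As formal series, $\sum_iy^i\prod_j(1-y_j)=1$. Therefore
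\[1=\sum_{|i|\le K}\prod_j\big(y_j^{i_j}-y_j^{i_j+1}\big)+\sum_i\kappa_iy^i,\]
where $|\kappa_i|\le2^m$, and $\kappa_i=0$ unless $K<|i|\le K+m$ and all $i_j\le K+1$. The linear substitution $y^i\mapsto N_ih$ gives
\begin{equation}\label{smol}
h=\sum_{|i|\le K}\Big\{\bigotimes_j(L_{i_j+1}-L_{i_j})\Big\}h+\sum_i\kappa_iN_ih .
\end{equation}

Let $Z$ consist of $1$ and the zeros of $\omega_1,\ldots,\omega_{K+1}$, and put $H=\max_{Z^m}|h|$. Each term of the first sum in (\ref{smol}) is a combination of the $\omega_l$, $l\le i$, with coefficients bounded by $4^mH$. Its $\ell^1$ norm is at most $4^m(K+1)^m\rho_s^KH$.

In the second sum $|i|>K$. If $|x|\le K$, then $x_j<i_j$ for some $j$, so $N_iu^x=0$. All other coefficients of $h$ are nonnegative. Hence $N_ih=\omega_i\phi_i$, where $\phi_i$ has nonnegative coefficients. With $\mathbf 1=(1,\ldots,1)$,
\[\|N_ih\|_1\le\rho_s^{|i|}\phi_i(\mathbf 1)=\rho_s^{|i|}(N_ih)(\mathbf 1)\le\rho_s^{K+m}(2K+3)^mH .\]
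Each sum has at most $(K+2)^m$ terms, so
\begin{equation}\label{grid}
\|h\|_1\le CK^{2m}\rho_s^K\sum_{z\in Z^m}|h(z)| .
\end{equation}

\emph{Averaging.} Apply (\ref{grid}) to $h(t_1u_1,\ldots,t_mu_m)$ with $t\in[1-1/K,1]^m$. This function satisfies the same sign condition, and $t^x\ge1/4$ for $|x|\le K$. For each $z\in Z^m$, the average over $t$ of $|h(t_1z_1,\ldots,t_mz_m)|$ is at most $\{K/(2s)\}^m\int_{[s,1]^m}|h|$. Since $Z$ has at most $(K+2)^2$ points, we obtain the assertion with the factor $CK^{5m}\rho_s^K\le C(\rho+\eta)^K$. \done

\pf{Theorem \ref{stab}}
\emph{Step 1: normalization.} For $c\ge0$ put $e(c)=\sum_{|x|\le K}|p(x)-cp_\vt(x)|$. We claim that
\begin{equation}\label{norm}
d(p,p_\vt)\le3\{e(c)+\tau_K\}.
\end{equation}
Indeed, $d(p,p_\vt)=\sum_x(p_\vt-p)_+\le(1-c)_++e(c)+\tau_K$. Let $\chi(x)=(1-|x|/K)_+$ and $A=1-(\vt_1+\vt_2)/K\ge1/2$. The condition on the mean gives $\sum p\chi\ge A$, and (\ref{tail}) gives $A\le\sum p_\vt\chi\le A+\tau_K$. Therefore
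\[(1-c)\sum p_\vt\chi=\sum(p_\vt-p)\chi+\sum(p-cp_\vt)\chi\le\tau_K+e(c).\]
So $1-c\le2\{e(c)+\tau_K\}$, and (\ref{norm}) follows.

\emph{Step 2: solving the system.} Put $h=g-g_\vt$, $h_1(t)=h(t,1)$ and $h_2(t)=h(1,t)$. Let $J$ denote integration from $1$ along a segment, and $J_j$ the same operation in the variable $u_j$. Since $h(1,1)=0$,
\begin{equation}\label{volt}
h_j=JD_j+\vt_jJh_j,\qquad h=h_1(u_1)+h_2(u_2)+J_1J_2D_3+J_1J_2(fh).
\end{equation}
Let $\Omega$ be $[s,1]$ or the closed unit disc, and let $\|\cdot\|_\infty$ be the supremum norm on $\Omega$ or $\Omega^2$. The $k$th iterates of $\vt_jJ$ and of $\phi\mapsto J_1J_2(f\phi)$ have norms at most $(2M)^k/k!$ and $(4\|f\|_\infty)^k/(k!)^2$. Iterating (\ref{volt}) gives
\begin{equation}\label{gron}
\|h\|_\infty\le C\big(\|JD_1\|_\infty+\|JD_2\|_\infty+\|J_1J_2D_3\|_\infty\big).
\end{equation}

\emph{Step 3: part (a).} Take $s$ from Proposition \ref{cheb}, and recall that $w$ is bounded below on $[s,1]^2$. In each case there is $c\in[0,e^M]$ with
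\begin{equation}\label{L1}
\int_{[s,1]^2}|g-cg_\vt|\,du\le C\delta(p,\vt).
\end{equation}
For $\delta_R$, take $c=1$ and use the Cauchy--Schwarz inequality. For $\delta_T$, take $c=1$ and apply that inequality to the right side of (\ref{gron}) with $\Omega=[s,1]$. For $\delta_S$, note that $\nabla(g/g_\vt)=(B_1,B_2)/g_\vt$ and $e^{-M}\le g_\vt\le1$. Poincar\'e's inequality then gives (\ref{L1}), with $c$ the average of $g/g_\vt$ over $[s,1]^2$.

The series $g-c\sum_{|x|\le K}p_\vt(x)u^x$ satisfies the hypothesis of Proposition \ref{cheb}, and differs from $g-cg_\vt$ by at most $c\tau_K$ on $[0,1]^2$. Hence $e(c)\le C(\rho+\eta)^K(\delta+\tau_K)$. Now use (\ref{norm}).

\emph{Step 4: part (b).} The coefficients of $u_1B_1+u_2B_2$ are
\[\zeta(x)=|x|p(x)-\sum_v|v|\nu_vp(x-v),\]
so $\|\zeta\|_2\le\sqrt2\,\delta_W$. Put $c=p(0)/p_\vt(0)$ and $y(x)=|x|\{p(x)-cp_\vt(x)\}$ for $x\ne0$. By (\ref{rec}),
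\[y=\zeta+\mathcal Ly,\qquad \mathcal Ly(x)=\sum_{v:\ v\le x,\ v\ne x}|v|\nu_v\frac{y(x-v)}{|x-v|}.\]
The operator $\mathcal L$ maps sequences supported in $\{|x|\ge k\}$ to sequences supported in $\{|x|\ge k+1\}$, with $\ell^2$ norm at most $M/k$. Thus $\|\mathcal L^k\|\le M^k/k!$ and $\|y\|_2\le e^M\|\zeta\|_2$. It follows that
\[e(c)\le\|y\|_2\Big(\sum_{0<|x|\le K}|x|^{-2}\Big)^{1/2}\le C(\log K)^{1/2}\delta_W,\]
and (\ref{norm}) applies again.

\emph{Step 5: part (c).} Let $\Omega$ be the disc, so that $\|\phi\|_2\le\|\phi\|_\infty\le\|\phi\|_1$ for power series $\phi$. Since $Jt^j=(t^{j+1}-1)/(j+1)$, the Cauchy--Schwarz inequality gives
\[\|J\phi\|_1\le3\|\phi\|_2,\qquad \|J_1J_2\phi\|_1\le9\|\phi\|_2 .\]
By (\ref{gron}), $\|h\|_\infty\le C\delta_Q$. Hence $\|h_j\|_2$ and $\|fh\|_2$ are at most $C\delta_Q$. Taking $\ell^1$ norms in (\ref{volt}) gives first $\|h_j\|_1\le C\delta_Q$ and then $\|h\|_1\le C\delta_Q$. \done

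\pf{Proposition \ref{crit}}
Each discrepancy can be written as
\[\delta(p,\vt)=\Big\|\sum_xp(x)\psi(x;\vt)\Big\|_{\mathcal H},\]
where $\mathcal H$ is a separable Hilbert space and $\psi(x;\vt)$ is the vector of residuals of the point mass at $x$. We have $E_\vt\psi(\X;\vt)=0$. For $\vt$ in a bounded set, $\psi$ and its first two derivatives in $\vt$ are bounded in norm by $C(1+|x|)^2$. So, when $\|\htn-\vt\|\le1$,
\[\Xi_n^{1/2}\le\Big\|n^{-1/2}\sum_i\psi(\X_i;\vt)\Big\|_{\mathcal H}+C\sqrt n\,\|\htn-\vt\|\,\frac1n\sum_i(1+|\X_i|)^2 .\]
Under $P_\vt$, the first term and the last average have expectations bounded uniformly on $\Theta_M$. It remains to show that $\sqrt n\|\htn-\vt\|=O_P(\gamma_n)$ uniformly on $\Theta_M$. For the moment estimator this follows from Chebyshev's inequality.

For the ML estimator we prove slightly more. Let the sample have pmf $q=p_\vt+a$ with $|a|\le p_\vt$, and let $\mathrm{KL}$ denote Kullback--Leibler divergence. Since $\mathrm{KL}(p_n,p_{\htn})\le\mathrm{KL}(p_n,p_\vt)$, Pinsker's inequality gives $d^2(p_{\htn},p_\vt)\le2\,\mathrm{KL}(p_n,p_\vt)$. Jensen's inequality, with weight $p_n(x)/q(x)$, gives
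\[E\Big\{p_n(x)\log\frac{p_n(x)}{p_\vt(x)}\Big\}\le q(x)\log\frac{q(x)+1/n}{p_\vt(x)} .\]
Now $\log(1+t)\le\min(t,\sqrt t)$ and $\mathrm{KL}(q,p_\vt)\le\sum a^2/p_\vt\le\|a\|_1$. Therefore
\begin{equation}\label{ml}
E\,d^2(p_{\htn},p_\vt)\le2\|a\|_1+2\sum_x\min\Big\{\frac1n,\sqrt{\frac{2\bar p(x)}n}\Big\}\le2\|a\|_1+C\frac{\log^2n}{n},
\end{equation}
where we split the sum at $|x|=\log n$ and used (\ref{tail}). Take $a=0$ and apply (\ref{lip}). \done

\pf{Theorem \ref{limit}}
Take $M>\theta_1+\theta_2$. Then $q_n\le2\bar p$ for large $n$, and $q_n\to p_\theta$. Suppose that $F_n\to F$ pointwise, where the $F_n$ take values in a separable Hilbert space and are bounded by one polynomial in $|x|$. Then $EF_n(\X)\to E_\theta F(\X)$, and
\[n^{-1/2}\sum_i\{F_n(\X_i)-EF_n(\X)\}\]
converges in law to the centred Gaussian element with the covariance of $F(\X)$ under $P_\theta$. Indeed, the cells with $|x|\le K$ are handled by the multinomial central limit theorem. The others contribute a variance of at most $2\sum_{|x|>K}\bar p(x)\|F_n(x)\|^2$, which is uniformly small for large $K$.

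We next show that
\begin{equation}\label{lin}
\sqrt n(\htn-\theta_n)=n^{-1/2}\sum_i\varphi(\X_i;\theta_n)+o_P(1),
\end{equation}
where $\varphi$ is continuous in the parameter, polynomially bounded, and centred under $q_n$.

For the moment estimator, (ii) says that $q_n$ and $p_{\theta_n}$ have the same means and covariance. The truncation is inactive with probability tending to one, and (\ref{lin}) holds with
\[\varphi(x;\vt)=\big(x_1-\vt_1,\ x_2-\vt_2,\ (x_1-\vt_1)(x_2-\vt_2)-\vt_3\big).\]

The ML estimator is consistent by (\ref{ml}) and (\ref{lip}), so it solves the score equation with probability tending to one. By (\ref{rec}), $p_\vt(x-v)\le|x|p_\vt(x)/\nu_v$. Hence the derivatives of $\log p_\vt(x)$ of orders one to three are bounded by $C(1+|x|)^3$ near $\theta$. The Fisher information is nonsingular by (\ref{lip}), and the score is centred under $q_n$ by (ii). A Taylor expansion of the score equation gives (\ref{lin}), with $\varphi$ the score times the inverse information.

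A second Taylor expansion yields
\[n^{-1/2}\sum_i\psi(\X_i;\htn)=n^{-1/2}\sum_iF_n(\X_i)+o_P(1),\]
where
\[F_n(x)=\psi(x;\theta_n)+\sum_{k=1}^3\varphi_k(x;\theta_n)\,E_\theta\frac{\partial\psi(\X;\theta)}{\partial\theta_k}.\]
By (iii), $EF_n(\X)=o(n^{-1/2})$. So $\Xi_n$ converges in law to $\|G\|^2_{\mathcal H}=\sum_j\lambda_j\chi_{1j}^2$, where $G$ is Gaussian with the covariance of the centred variable $F(\X)$, $F=\lim F_n$.

The vectors $\psi(x;\theta)$ span an infinite-dimensional space, whereas the correction term lies in a space of dimension at most three. Thus $F\not\equiv0$, and $G\neq0$ because $p_\theta>0$ everywhere. The limit distribution function is therefore continuous, and strictly increasing on $(0,\infty)$.

Let $c(\theta)$ be its $(1-\alpha)$-quantile. The case $a_n=0$ shows that $c_n(\vt_n)\to c(\theta)$ for every sequence $\vt_n\to\theta$. Hence $c_n(\htn)\to c(\theta)$ in probability, and the rejection probability tends to $\alpha$. \done

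\pf{Theorems \ref{main}, \ref{thW} and \ref{thQ}}
\emph{Detection.} For any pmf $p$ of the data,
\begin{equation}\label{emp}
E\sup_{\vt\in\Theta_M}|d(p_n,p_\vt)-d(p,p_\vt)|\le2n^{-1/2}\sum_x\sqrt{\bar p(x)}\le Cn^{-1/2}.
\end{equation}
To see this, write $d(p,q)=1-\sum_x\min\{p(x),q(x)\}$. Then use
\[|\min(a,c)-\min(b,c)|\le2\sqrt c\,|\sqrt a-\sqrt b|,\qquad E\big\{\sqrt{p_n(x)}-\sqrt{p(x)}\big\}^2\le1/n .\]

Let $E|\X|\le M$ and $M'=2M/\beta$. By (\ref{match}), (\ref{emp}) for $M'$, and Markov's inequality, there is an event of probability at least $1-\beta$ on which
\[\htn\in\Theta_{M'},\qquad \Delta(P)\le d(p_n,p_{\htn})+Cn^{-1/2}.\]
Suppose that this event occurs and the test does not reject. For large $n$, Proposition \ref{crit} gives $\delta(p_n,\htn)\le C\gamma_nn^{-1/2}$.

By (\ref{match}), Theorem \ref{stab} applies to $p=p_n$ and $\vt=\htn$, with $M'$ in place of $M$. Take $K=\lceil(1+\eta)\ell_n\rceil$. Then $\log\tau_K\sim-\frac12(1+\eta)\log n$, so $\tau_K\le n^{-1/2}$ for large $n$. We obtain
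\[\sqrt n\,\Delta(P)\le\begin{cases}
C\gamma_n(\rho+\eta)^{(1+\eta)\ell_n}&\text{for }R_{n,w},\ S_{n,w},\ T_{n,w},\\
C\gamma_n(\log\log n)^{1/2}&\text{for }W_n,\\
C\gamma_n&\text{for }Q_n,
\end{cases}\]
for $n\ge n_0$, where $C$ and $n_0$ do not depend on $P$. Any $P$ that violates the relevant bound is therefore rejected with probability at least $1-\beta$.

For Theorem \ref{main}, choose $\eta$ with $(\rho+\eta)^{1+\eta}<a$, and note that $\log\gamma_n=o(\ell_n)$. For Theorems \ref{thW} and \ref{thQ} we have $\gamma_n=1$. In Theorem \ref{thQ}, taking $C>\sqrt{n_0}$ makes the claim vacuous for $n<n_0$.

\smallskip
\emph{Distance of a perturbation from the model.} Fix $\theta\in\Theta$. Suppose that $q_n=p_\theta+a_n$ is a pmf, that $\|a_n\|_1\to0$, and that $a_n$ vanishes on $\{0,1\}^2$. If $d(q_n,p_\vt)\le\|a_n\|_1$ and $n$ is large, then (\ref{lip}) gives $d(p_\vt,p_\theta)\le Cd(q_n,p_\vt)$. By the triangle inequality there is $c_0>0$, depending only on $\theta$, such that for large $n$
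\begin{equation}\label{dist}
\Delta(q_n)\ge c_0\|a_n\|_1 .
\end{equation}

\emph{Alternatives missed by $R_{n,w}$, $S_{n,w}$ and $T_{n,w}$.} Let $k=\lfloor\ell_n/2\rfloor$, and now let $\omega_k$ be the Chebyshev polynomial on $[0,1]$. Let $a_n$ be the sequence of coefficients of
\[A_n(u)=n^{-1/2}k^{-5}\,u_1^2\,\pi_n(u_1)\,\omega_k(u_1)\,\omega_k(u_2).\]
Here $\pi_n$ is a real polynomial of degree at most seven with $\|\pi_n\|_1=1$. It has eight coefficients, so it can be chosen to meet the seven linear conditions (ii) of Theorem \ref{limit}, with $\theta_n=\theta$.

The support of $a_n$ lies in $[2,k+9]\times[0,k]$, and $\|a_n\|_1\le n^{-1/2}\rho^{2k}\to0$. By (\ref{low}), on this support
\[\log\frac{p_\theta(x)}{\|a_n\|_1}\ge\tfrac12\log n-k\log k-Ck\ge k(\log\log\log n-C).\]
So (i) holds for large $n$, and $q_n=p_\theta+a_n$ is a pmf with the same means as $p_\theta$.

On $[0,1]$ we have $|\omega_k|\le1$ and $|\omega_k'|\le2k^2$. Hence $A_n$, $\partial_jA_n$ and $\partial_1\partial_2A_n$ are $O(n^{-1/2}k^{-1})$ uniformly on $[0,1]^2$. This gives (iii) for $\delta_R$, $\delta_S$ and $\delta_T$. By Theorem \ref{limit}, the power tends to $\alpha$.

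Given $a<\rho$, choose $b\in(0,1)$ with $\rho'=(\sqrt b+\sqrt{1+b})^2>a$. On $[-1,-b]$ we have $|\omega_k|\ge(\rho')^k/2$. By equivalence of norms in finite dimension, the maximum of $|t^2\pi_n(t)|$ on that interval is bounded away from zero. Therefore
\[\|a_n\|_1\ge\max_{[-1,-b]^2}|A_n|\ge C^{-1}n^{-1/2}k^{-5}(\rho')^{2k}.\]
By (\ref{dist}), $\Delta(q_n)\ge n^{-1/2}a^{\ell_n}$ for large $n$.

\smallskip
\emph{Alternatives missed by $W_n$.} Let $I=\lfloor\ell_n/40\rfloor$ and $\sigma=\sum_{i,j=1}^I(i+j)^{-2}$, which has exact order $\log\log n$. On each block $\{8i,\ldots,8i+7\}\times\{j\}$, $1\le i,j\le I$, choose a vector that satisfies the seven conditions (ii) and has $\ell^1$ norm
\[c_0^{-1}\varepsilon_n\,\sigma^{-1}(i+j)^{-2}.\]
Let $a_n$ be the sum of these vectors, so that $\|a_n\|_1=\varepsilon_n/c_0$. By (\ref{low}), $p_\theta\ge n^{-1/4}$ on the blocks for large $n$. Hence (i) holds, and (\ref{dist}) gives $\Delta(q_n)\ge\varepsilon_n$. Finally,
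\[\delta_W^2(q_n,\theta)\le C\sum_x|x|^2a_n(x)^2\le C\varepsilon_n^2/\sigma=o(1/n),\]
and Theorem \ref{limit} applies.

\smallskip
\emph{Alternatives missed by every test.} Use the last construction with $I=1$. Then $\Delta(q_n)\ge\varepsilon_n$ and $\sum a_n^2/p_\theta=O(\varepsilon_n^2)=o(1/n)$. So the total variation distance between the laws of the whole sample under $q_n$ and under $p_\theta$ tends to zero. \done

\pf{Theorem \ref{multi}}
Now $\Theta_M=\{\nu\ge0:\sum_v|v|\nu_v\le M\}$. Formula (\ref{rec}) is unchanged. Formula (\ref{tail}) holds with $\tau_K=rM^{j+1}/j!$ and $j=\lfloor K/r\rfloor$, since $|\X|\le rY$. Formula (\ref{lip}) holds with $\{0,1\}^m$. The proofs of (\ref{norm}), (\ref{emp}) and (\ref{dist}) use only these facts.

The vector $\widetilde\nu$ is a polynomial in the sample means of the $2^m$ monomials $x^v$, $v\in\{0,1\}^m$. Also $\|\widehat\nu-\nu\|\le C\|\widetilde\nu-\nu\|$, and $\widehat\nu=\widetilde\nu$ when $\widetilde\nu\ge0$. The functions $\psi$ remain polynomially bounded. Thus Proposition \ref{crit} holds with $\gamma_n=1$. Theorem \ref{limit} holds with these $2^m$ monomials in (ii), since (\ref{lin}) follows from the delta method. This proves the statement on the level. In the detection argument we take $K=\lceil(1+\eta)r\ell_n/2\rceil$, so that again $\tau_K\le n^{-1/2}$ for large $n$.

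(a) For $R_{m,n,w}$ and $S_{m,n,w}$, Step 3 of the proof of Theorem \ref{stab} is unchanged. Since $\rho^{r/2}=(1+\sqrt2)^r$, this gives detection.

For $T_{3,n,w}$ we must verify (\ref{L1}). Its residuals are $D_A=\partial_Ah-f_Ah$, for nonempty $A\subset\{1,2,3\}$, where $h=g-g_\nu$, $\partial_A=\prod_{j\in A}\partial_j$ and $f_A=\partial_Ag_\nu/g_\nu$. When $A$ is a singleton the other variables are set to one. Otherwise $D_A$ is taken on the whole cube.

Work on $[s,1]^3$ and put $H=\delta+\|h\|_\infty$. The seven derivatives $\partial_Ah$ have $L^2$ norm at most $CH$ on their respective domains. Integrating $\partial_1\partial_2\partial_3h$ gives
\[\|\partial_1\partial_2h(\cdot,\cdot,t)-\partial_1\partial_2h(\cdot,\cdot,1)\|_{L^2}\le CH\sqrt{1-t},\]
and likewise for the other pairs. So for every $A$, the restriction $h_A$ of $\partial_Ah$ to $\{u_j=1,\ j\notin A\}$ has $L^2$ norm at most $CH$. Since $h=\sum_A(\prod_{j\in A}J_j)h_A$, the function $h$ is H\"older of order $1/2$ with constant $CH$. The last display therefore holds for $D_{\{1,2\}}$ as well. Averaging over $t\in[1-b,1]$ gives
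\[\|D_{\{1,2\}}(\cdot,\cdot,1)\|_{L^2}\le C(b^{-1/2}\delta+b^{1/2}H),\]
and similarly on the other two faces. The iteration of Step 2, applied in turn to the edges, the faces and the cube, yields $\|h\|_\infty\le C(b^{-1/2}\delta+b^{1/2}H)$, with $C$ independent of $b$. A small fixed $b$ gives $\|h\|_\infty\le C\delta$, as required.

For the missed alternatives, number the coordinates so that a vector attaining $r'$ has its ones in the first $r'$ places. Take
\[A_n(u)=n^{-1/2}k^{-2m-1}u_1^2\,\pi_n(u_1)\prod_{j\le r'}\omega_k(u_j),\]
with $k=\lfloor\ell_n/2\rfloor$ and $\pi_n$ of degree at most $2^m$. Every $x$ supported on these coordinates is the sum of the indicator vectors of the sets $\{j:x_j\ge l\}$, $1\le l\le\max_jx_j$. These vectors lie in $\V$, so (\ref{low}) holds for such $x$. The bivariate argument applies, with $(\rho')^{r'k}$ in place of $(\rho')^{2k}$.

(b) In Step 4, the sum $\sum_{0<|x|\le K}|x|^{-2}$ now has order $K^{m-2}$. This gives detection. For the missed alternatives, use blocks of $2^m+1$ cells, consecutive in the first coordinate and indexed by $i\in\{1,\ldots,I\}^m$. Give them masses proportional to $|i|^{-2}$, and take $I=\lfloor b\ell_n\rfloor$. Then $\sigma=\sum_i|i|^{-2}$ has order $\ell_n^{m-2}$. Since $x$ is a sum of $|x|$ unit vectors, $p_\nu(x)\ge c^{|x|+1}/|x|!$. This is at least $n^{-1/4}$ on the blocks if $b$ is small and $n$ is large. The rest is unchanged.

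(c) Repeat Step 4 for $p=p_n$ in the norm $\{\sum_x|x|^{m-1}y(x)^2\}^{1/2}$. Since $|x+v|\le(m+1)|x|$ for $x\ne0$, we have $\|\mathcal L^k\|\le(CM)^k/k!$. As $\sum_{x\ne0}|x|^{-m-1}<\infty$, the Cauchy--Schwarz inequality gives $\|p_n-cp_{\widehat\nu}\|_1\le C(U_{m,n}/n)^{1/2}$. Summing over $x$ bounds $|1-c|$ by the same quantity. Hence $d(p_n,p_{\widehat\nu})\le C(U_{m,n}/n)^{1/2}$, and the proof of Theorem \ref{thQ} applies. \done

\section*{BIBLIOGRAPHY}
\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Balakrishnan, S., and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. {\it The Annals of Statistics}, {\bf 47}, 1893--1927.

Baringhaus, L., and Henze, N. (1992). A goodness of fit test for the Poisson distribution based on the empirical generating function. {\it Statistics \& Probability Letters}, {\bf 13}, 269--274.

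Crockett, N. G. (1979). A quick test of fit of a bivariate distribution. In {\it Interactive Statistics}, D. McNeil (ed.), 185--191. Amsterdam: North-Holland.

Demanet, L., and Townsend, A. (2019). Stable extrapolation of analytic functions. {\it Foundations of Computational Mathematics}, {\bf 19}, 297--331.

Holgate, P. (1964). Estimation for the bivariate Poisson distribution. {\it Biometrika}, {\bf 51}, 241--245.

Loukas, S., and Kemp, C. D. (1986). The index of dispersion test for the bivariate Poisson distribution. {\it Biometrics}, {\bf 42}, 941--948.

Nakamura, M., and P\'erez-Abreu, V. (1993). Use of an empirical probability generating function for testing a Poisson model. {\it Canadian Journal of Statistics}, {\bf 21}, 149--156.

Novoa-Mu\~noz, F. (2019). Goodness-of-fit tests for the bivariate Poisson distribution. arXiv:1902.08936.

Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2014). Testing for the bivariate Poisson distribution. {\it Metrika}, {\bf 77}, 771--793.

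Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2016). A goodness-of-fit test for the multivariate Poisson distribution. {\it SORT}, {\bf 40}, 113--138.

Rayner, J. C. W., and Best, D. J. (1995). Smooth tests for the bivariate Poisson distribution. {\it Australian Journal of Statistics}, {\bf 37}, 233--245.

Rivlin, T. J. (1990). {\it Chebyshev Polynomials}, 2nd ed. New York: Wiley.

Rueda, R., P\'erez-Abreu, V., and O'Reilly, F. (1991). Goodness of fit for the Poisson distribution based on the probability generating function. {\it Communications in Statistics -- Theory and Methods}, {\bf 20}, 3093--3110.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. {\it Soviet Mathematics Doklady}, {\bf 4}, 240--243.

Teicher, H. (1954). On the multivariate Poisson distribution. {\it Skandinavisk Aktuarietidskrift}, {\bf 37}, 1--9.

Valiant, G., and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. {\it SIAM Journal on Computing}, {\bf 46}, 429--455.

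Wang, S., and Wei{\ss}, C. H. (2026). Novel Stein-type characterizations of bivariate count distributions with applications. arXiv:2602.23775.

Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it The Annals of Statistics}, {\bf 47}, 857--883.

\end{document}
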